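# Regular Rational Closure Operators Are Orderings of Finite Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational Closure (RC) is the reference construction for defeasible reasoning in Description Logics, and stronger closure operators have been devised one at a time. We study the whole class of operators for $\mathcal{ALC}$ that satisfy the preferential KLM rules and three invariance postulates shared by RC, Lexicographic Closure and Multipreference Closure. We call them *regular*.

We prove that the regular operators satisfying Rational Monotonicity correspond one-to-one to certain orderings of finite trees, RC being the ordering by height. We then show that a regular operator that treats equivalent $\mathcal{ALC}$ ontologies alike draws no conclusion beyond RC. This fails if only $\mathcal{EL}_\bot$ ontologies must be treated alike. Finally, consider a monotone ordering that extends RC, and queries of rank at most a fixed $k$. Subsumption in $\mathcal{EL}_\bot$ is polynomial if the trees of height at most $k$ fall into finitely many classes. Otherwise it is not, unless FPT = W[P].

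## 1 Introduction

Defeasible Description Logics (DLs) allow an ontology to state what holds of the typical members of a class. In the KLM approach [13], the standard account of what follows from such statements is *Rational Closure* (RC) [15]. Its known weakness is that exceptional subclasses do not inherit typical properties.

**Example 1** (adapted from [7]). Red blood cells of vertebrates typically have a membrane and a nucleus, while those of mammals typically lack a nucleus. Writing $\leadsto$ for defeasible inclusion,
$$\mathcal T=\{\mathsf{MRBC}\sqsubseteq\mathsf{VRBC},\ \ \exists\mathsf{hasN}.\top\sqcap\mathsf{NotN}\sqsubseteq\bot\},$$
$$\mathcal D=\{\mathsf{VRBC}\leadsto\exists\mathsf{hasCM}.\top,\ \ \mathsf{VRBC}\leadsto\exists\mathsf{hasN}.\top,\ \ \mathsf{MRBC}\leadsto\mathsf{NotN}\}.$$
RC does not yield $\mathsf{MRBC}\leadsto\exists\mathsf{hasCM}.\top$. Lexicographic Closure [14] does, but it loses this conclusion once the first two defeasible axioms are merged by a conjunction, although the merged ontology has the same models. ∎

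Lehmann and Magidor proposed to search for uniform constructions of rational supersets of RC [15]. Casini, Straccia and Meyer [7] highlight two properties that such a construction would ideally keep. First, RC is *syntax independent*: equivalent ontologies have the same closure. They remark that they know of no other extension of RC with this property. Second, they show that RC is tractable in $\mathcal{EL}_\bot$, and conjecture that Lexicographic Closure is not.

Whether these properties can be kept is a question about all possible constructions. We answer it for the *regular* operators, defined by three postulates that mention neither ranks nor sets of violated axioms. Our contributions are the following.

1. **Classification** (Theorem 1). The regular operators satisfying Rational Monotonicity are exactly those induced by a *scale*, a kind of ordering of finite trees. The operator determines its scale.
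2. **Uniqueness of RC** (Theorem 2). Every regular operator that is syntax independent on $\mathcal{ALC}$ is contained in RC. So RC is the only one that is rational, and the only one that extends RC. In contrast, a tractable regular proper extension of RC is syntax independent on $\mathcal{EL}_\bot$ ontologies (Proposition 5).
3. **Dichotomy** (Theorem 3). For monotone scales extending RC and queries of bounded rank, we determine exactly when $\mathcal{EL}_\bot$ subsumption is tractable, assuming FPT ≠ W[P]. The tractable cases use a classical reasoner as a black box.

Section 2 fixes notation. Sections 3, 4 and 5 present the three results, Section 6 discusses related work, and Section 7 concludes. The proofs are in the appendixes.

## 2 Preliminaries

### 2.1 Defeasible Ontologies

We use $\mathcal{ALC}$ with infinitely many concept names. Its fragment $\mathcal{EL}_\bot$ has only $\top,\bot,\sqcap,\exists$, and admits polynomial time subsumption [2].

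An *ontology* $\mathcal K=\langle\mathcal T,\mathcal D\rangle$ consists of a TBox $\mathcal T$ and a finite multiset $\mathcal D$ of defeasible inclusions, or *defaults*, $d=E_d\leadsto F_d$. A *ranked interpretation* is a classical interpretation with a natural number attached to each object. It satisfies $C\leadsto D$ if the instances of $C$ with the least number are instances of $D$. Two ontologies are *rank equivalent* if they have the same ranked models.

We call $\mathcal K$ *coherent* if it has a ranked model in which every $E_d$ is non-empty. The ranking procedure of [7] turns any ontology with a ranked model into a rank equivalent coherent one, by moving hidden strict knowledge to the TBox. We therefore define closure operators on coherent ontologies only.

### 2.2 Frames and Rational Closure

Consider a finite non-empty set $W$ of *worlds* and a finite family $\mathcal D$ of pairs $d=(E_d,F_d)$ of subsets of $W$. A world $w$ *violates* $d$ if $w\in E_d\setminus F_d$, and $\mathrm{viol}(w)$ is the set of defaults it violates.

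A *ranking* is a map $\rho$ from $W$ to a linear order. We write $\rho(X)$ for its least value on $X$, and $\min_\rho X$ for the worlds of $X$ attaining that value. A ranking is a *model* if every $E_d$ is non-empty and $\rho(w)>\rho(E_d)$ whenever $w$ violates $d$. If a model exists, $(W,\mathcal D)$ is a *frame*, often denoted by $W$ alone.

Let $\Gamma$ be a finite set of concepts that contains both sides of every default of $\mathcal K$. The worlds of $W(\mathcal K,\Gamma)$ are the *types* $\{C\in\Gamma\mid o\in C^{\mathcal I}\}$ of objects $o$ in models $\mathcal I$ of $\mathcal T$. We identify Boolean combinations of concepts in $\Gamma$ with sets of worlds, and take $\Gamma$ large enough for the query at hand.

**Proposition 1.** *$\mathcal K$ is coherent iff $W(\mathcal K,\Gamma)$ is a frame. Two coherent ontologies are rank equivalent iff their TBoxes are equivalent and their frames, for a common $\Gamma$, have the same models.*

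We recall RC in this notation [7, 10, 17]. Every frame has a pointwise least model $z:W\to\mathbb N$, and it satisfies
$$z(w)=\max\big(\{0\}\cup\{z(E_d)+1\mid d\in\mathrm{viol}(w)\}\big).\tag{1}$$
The *rank* of a concept $C$ is $z(C)$, and that of a default $d$ is $z(E_d)$. Then $C\leadsto D\in\mathrm{RC}(\mathcal K)$ iff $\min_z C\subseteq D$.

In $\mathcal{EL}_\bot$, ranks are computable in polynomial time [7]. The tool is the following test. For $X\subseteq\mathcal D$ and a new name $\delta$, all worlds $w\in G$ with $\mathrm{viol}(w)\subseteq X$ lie in $H$ iff
$$\mathcal T\cup\{E_d\sqcap\delta\sqsubseteq F_d\mid d\notin X\}\models G\sqcap\delta\sqsubseteq H.\tag{2}$$

## 3 Regular Closure Operators

### 3.1 The Postulates

**Definition 1 (Closure operator).** A *closure operator* assigns to each coherent $\mathcal{ALC}$ ontology $\mathcal K=\langle\mathcal T,\mathcal D\rangle$ a set $\mathrm{Cl}(\mathcal K)$ of defeasible inclusions that

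- contains every default in $\mathcal D$;
- is closed under the KLM rules (Ref), (LLE), (RW), (And), (Or) and (CM) [13], with classical entailment taken relative to $\mathcal T$;
- contains $C\leadsto\bot$ only if $\mathcal T\models C\sqsubseteq\bot$.

It is *rational* if every $\mathrm{Cl}(\mathcal K)$ also satisfies Rational Monotonicity (RM).

**Definition 2 (Regularity).** A closure operator is *regular* if the following hold whenever the ontologies involved are coherent.

- **(P1) Classical equivalence.** $\mathrm{Cl}(\mathcal K)$ is unchanged if one side of a default is replaced by a concept equivalent under $\mathcal T$, or if a default with $\mathcal T\models E_d\sqsubseteq F_d$ is deleted.
- **(P2) Conservativity.** Let $\Sigma$ contain the signature of $\mathcal K$, and let $\mathcal T'\supseteq\mathcal T$ entail the same inclusions over $\Sigma$ as $\mathcal T$. Then $\mathrm{Cl}(\mathcal K)$ and $\mathrm{Cl}(\langle\mathcal T',\mathcal D\rangle)$ agree over $\Sigma$.
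- **(P3) Conditioning.** Let $\mathcal K,B,C,D$ be role-free, and let $E_d\leadsto\neg B\notin\mathrm{Cl}(\mathcal K)$ for all $d\in\mathcal D$. Then
$$C\leadsto D\in\mathrm{Cl}(\langle\mathcal T\cup\{\top\sqsubseteq B\},\mathcal D\rangle)\quad\text{iff}\quad C\sqcap B\leadsto D\in\mathrm{Cl}(\mathcal K).$$

(P1) and (P2) allow an ontology to be normalised by introducing new names, as is done for RC in [7]. (P3) concerns strict information that is not surprising for any class described by a default. It says that such information may equally be placed in the TBox or in the query.

**Remark 1.** RC and Lexicographic Closure are regular by Theorem 1 below. So is Multipreference Closure [9], which is not rational. It orders worlds by their sets of violated defaults of each rank, in a way that refines $z$. The changes in (P1) and (P2) preserve these sets. In (P3), $B$ meets every $\min_zE_d$, so no rank changes.

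**Remark 2.** The TBox $\mathcal T'$ in (P2) may use new roles. A regular operator therefore sees only which combinations of concepts are satisfiable, and does not apply defaults to role successors as in [18]. Theorems 1 and 2 also hold, with the same proofs, for operators defined only on role-free ontologies and queries, that is, in propositional logic.

### 3.2 Scales

**Definition 3 (Scale).** A *scale* is a linear order $V$ with a map $s$ from finite multisets over $V$ to $V$ such that

1. $s(M)>a$ for every $a\in M$;
2. every element of $V$ is obtained from $s(\emptyset)$ by repeated use of $s$.

A finite rooted unordered tree gets a *value* by applying $s$ to the values of its immediate subtrees. A scale is thus a total preorder on such trees in which each tree lies strictly above its immediate subtrees, and replacing a subtree by an equivalent one gives an equivalent tree.

**Proposition 2.** *For every scale and every frame there is exactly one $v:W\to V$ with*
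$$v(w)=s\,\{\!\{v(E_d)\mid d\in\mathrm{viol}(w)\}\!\}\quad\text{for all }w\in W.\tag{3}$$

Define $C\leadsto D\in\mathrm{Cl}_s(\mathcal K)$ iff $\min_vC\subseteq D$ in $W(\mathcal K,\Gamma)$.

**Example 2.**

1. Ordering trees by height turns (3) into (1), and gives RC.
2. For $1\le c\le\infty$, the values of $\mathrm{lex}_c$ are the finitely supported sequences $(n_0,n_1,\dots)$ of natural numbers at most $c$, compared at the last position where they differ. For a tree, $n_i$ is the number of immediate subtrees of height $i$, truncated at $c$. Then $v(w)$ counts the violated defaults of each rank, up to $c$. The case $c=\infty$ is Lexicographic Closure. The case $c=1$ keeps or drops each rank as a whole, as in Nebel's linear revision [16].
3. Let $V=\mathbb N$, and let $s(M)$ be the sum of $2^a$ over the distinct $a\in M$. Here the priority of a default is the typicality of its left-hand side under the operator itself.
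4. Ordering trees by their number of edges gives an operator that does not extend RC. ∎

### 3.3 The Classification

**Theorem 1.** *A rational closure operator is regular iff it equals $\mathrm{Cl}_s$ for some scale $s$. The scale is unique up to isomorphism.*

So the postulates force the typicality of an object to depend only on how typical the classes are whose defaults it violates, and to do so by one rule for all ontologies.

Call a scale *stratified* if a higher tree always has a greater value. Each value then has a well-defined height.

**Proposition 3.** *$\mathrm{Cl}_s$ extends RC iff $s$ is stratified. In that case $v(w)$ has height $z(w)$.*

Among regular operators, the constructions sought by Lehmann and Magidor are therefore exactly the stratified scales.

## 4 Syntax Independence

An operator is *syntax independent* if it gives rank equivalent ontologies the same closure. This implies (P1). RC is syntax independent, since $z$ is determined by the set of models. The next result does not assume (RM) for its main claim.

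**Theorem 2.** *Let $\mathrm{Cl}$ be a regular, syntax independent closure operator for $\mathcal{ALC}$. Then $\mathrm{Cl}(\mathcal K)\subseteq\mathrm{RC}(\mathcal K)$ for every coherent $\mathcal K$. If $\mathrm{Cl}$ is also rational, or extends RC, then $\mathrm{Cl}=\mathrm{RC}$.*

Hence a regular operator that draws even one conclusion outside RC must distinguish between two ontologies with the same models. Syntax independence alone does not have this effect.

**Proposition 4.** *For each of (P2) and (P3), there is a rational, syntax independent proper extension of RC that satisfies the other two postulates.*

The expressivity of the ontology language matters too.

**Proposition 5.** *The regular rational operator given by $\mathrm{lex}_1$ assigns the same closure to rank equivalent coherent $\mathcal{EL}_\bot$ ontologies. On $\mathcal{EL}_\bot$ ontologies and queries it properly extends RC and is decidable in polynomial time.*

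**Example 3 (Example 1 cont.).** Under $\mathrm{lex}_1$, a mammalian cell that has a nucleus gives up the default of rank 1 and keeps those of rank 0. So $\mathsf{MRBC}\sqcap\exists\mathsf{hasN}.\top\leadsto\exists\mathsf{hasCM}.\top$ follows. Under RC it does not. ∎

## 5 Computational Complexity in $\mathcal{EL}_\bot$

A scale is *monotone* if $s(M)\le s(M')$ whenever $M\subseteq M'$. This says that violating additional defaults never makes an object more typical. All scales in Example 2 are monotone.

Let $\mathrm{Sub}_k(s)$ be the problem of deciding $C\leadsto D\in\mathrm{Cl}_s(\mathcal K)$, where $\mathcal K,C,D$ are in $\mathcal{EL}_\bot$, $\mathcal K$ is coherent, and $C$ has rank at most $k$.

**Theorem 3.** *Fix a stratified monotone scale $s$ and a number $k$.*

1. *If $s$ has finitely many values of height at most $k$, then $\mathrm{Sub}_k(s)$ is decidable in polynomial time, by classical $\mathcal{EL}_\bot$ subsumption tests.*
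2. *Otherwise $\mathrm{Sub}_k(s)$ is not decidable in polynomial time, unless* FPT = W[P]. *This holds even for role-free ontologies and concept names $C,D$.*

**Remark 3.** Suppose that $s$ ignores multiplicities above some $c$. Then $q$ values of height below $k$ give at most $(c+1)^q$ values of height at most $k$. So case 1 applies, for every $k$, to $\mathrm{lex}_c$ with $c$ finite and to Example 2(3). Already $\mathrm{lex}_2$ yields the membrane in Example 1. Lexicographic Closure falls under case 2 for $k=1$.

## 6 Related Work

RC has been characterised by minimality, among rational extensions [15] and among ranked models [10, 17]. Theorem 2 assumes no form of minimality. Casini, Meyer and Varzinczak [4] describe the rational extensions of RC as refinements of its ranking, for each knowledge base separately. Theorem 1 describes how these choices must fit together across knowledge bases for a regular operator.

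Computing ranks from violated defaults is familiar from System Z [17] and c-representations [11]. There it is part of the construction, whereas here it is derived. The existence proof for (3) follows Knuth's generalisation of Dijkstra's algorithm [12]. (P3) is analogous to independence of irrelevant alternatives in choice theory.

Lehmann [14] argues by examples that a presumptive reading of defaults must be sensitive to presentation. Weydert's exceptional inheritance paradox [19] shows that syntax independence and invariance under Boolean changes of representation exclude inheritance to exceptional subclasses. With (P3), Theorem 2 excludes every conclusion outside RC, and Proposition 4 shows that this stronger statement fails without (P3). Heyninck, Booth, Meyer and Spiegel [20] compare several forms of equivalence and language independence and test existing operators against them.

The intractability of lexicographic entailment on Horn knowledge bases is known from Eiter and Lukasiewicz [8]. Tractability of RC is shown for $\mathcal{EL}_\bot$ in [7] and for DL-Lite in [6]. These results concern individual operators, while Theorem 3 covers a whole class. We make no claim about Relevant Closure [3], which lacks some rules of Definition 1, or about the inheritance-based closure [5].

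## 7 Conclusions

**Contribution.** Regular rational closure operators are orderings of finite trees. Among them, only the ordering by height is syntax independent on $\mathcal{ALC}$, although a stronger tractable one is so on $\mathcal{EL}_\bot$. For monotone extensions of RC, and assuming FPT ≠ W[P], reasoning in $\mathcal{EL}_\bot$ up to a fixed rank is tractable exactly when those ranks are split into finitely many degrees of typicality.

**Future Work.** It remains to classify the regular operators without (RM), to extend the dichotomy to unbounded rank, and to describe all syntax independent operators defined only on $\mathcal{EL}_\bot$.

## Appendix A. From Ontologies to Frames

**Proof of Proposition 1.** Models of $\mathcal T$ are closed under disjoint union, so one of them realises all types. Any model of $W(\mathcal K,\Gamma)$ turns it into a ranked model of $\mathcal K$ with all $E_d$ non-empty. Conversely, given such a ranked model, assign each realised type the least number of its objects, and put the other types on top. This is a model of $W(\mathcal K,\Gamma)$.

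For coherent $\mathcal K$, the first construction shows that the ranked models determine both the $\mathcal T$-satisfiable concepts and the models of the frame. For the converse, take a ranked interpretation satisfying $\mathcal T$. Rank its realised types as before, and append the others in the order of a fixed model of the frame. The interpretation satisfies $\mathcal D$ iff the resulting ranking is a model. ∎

For the rest of this appendix, $\mathrm{Cl}$ is a regular operator, not necessarily rational.

Given a frame $W$, choose a concept name $N_w$ for each world, and put $N_X=\bigsqcup_{w\in X}N_w$. Let $\mathcal K_W$ consist of the TBox $\mathcal T_W$, which says that the $N_w$ are disjoint and cover $\top$, and the defaults $N_{E_d}\leadsto N_{F_d}$. Write $X\vdash_WY$ for $N_X\leadsto N_Y\in\mathrm{Cl}(\mathcal K_W)$.

**Lemma 1.** *The relation $\vdash_W$ does not depend on the names chosen, and so is invariant under isomorphisms of frames. If $W=W(\mathcal K,\Gamma)$, then $C\leadsto D\in\mathrm{Cl}(\mathcal K)$ iff $C\vdash_WD$.*

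*Proof.* Let $W=W(\mathcal K,\Gamma)$, and choose names not occurring in $\mathcal K$ or $\Gamma$. Let $\mathcal T'$ consist of $\mathcal T$, $\mathcal T_W$ and definitions equating each $N_w$ with the type $w$. This is conservative over $\mathcal T$ for the signature of $\mathcal K$ and $\Gamma$. Since every type is realised, it is also conservative over $\mathcal T_W$ for the signature $\{N_w\mid w\in W\}$.

Pass from $\mathcal T$ to $\mathcal T'$ by (P2). Rewrite the defaults by (P1), and the query by (LLE) and (RW). Then pass to $\mathcal T_W$ by (P2). This proves the second claim for fresh names. Applying it to $\mathcal K_W$ itself shows that any two choices of names agree with a third, fresh choice. ∎

By (Ref), (And) and (RW), each $X$ has a subset $m(X)$ such that $X\vdash_WY$ iff $m(X)\subseteq Y$. By Definition 1, $m(X)$ is non-empty if $X$ is. For $X\subseteq Y$, the rules (Or) and (CM) give, respectively,
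$$m(Y)\cap X\subseteq m(X),\qquad m(Y)\subseteq X\ \Rightarrow\ m(X)\subseteq m(Y).\tag{4}$$

Define a ranking $\rho_W$ by its layers. Layer 0 is $m(W)$, and each further layer is $m$ of the remaining worlds. By (4),
$$\min\nolimits_{\rho_W}X\subseteq m(X).\tag{5}$$
As $m(E_d)\subseteq F_d$, the ranking $\rho_W$ is a model. If $\mathrm{Cl}$ is rational, equality holds in (5), by (RM) applied to $\{w\mid\rho_W(w)\ge\rho_W(X)\}$.

A *part* of $W$ is a pair $(W_0,\mathcal D_0)$, with $\emptyset\ne W_0\subseteq W$ and $\mathcal D_0\subseteq\mathcal D$, such that

- the worlds of $W_0$ violate only defaults in $\mathcal D_0$;
- $W_0$ meets $\min_{\rho_W}E_d$ for every $d\in\mathcal D_0$.

Intersecting both sides of these defaults with $W_0$ makes the part a frame.

**Lemma 2.** *If $W_0$ is a part of $W$, then $\vdash_{W_0}$ is the restriction of $\vdash_W$ to subsets of $W_0$.*

*Proof.* Write $\rho=\rho_W$. Call $(B,\mathcal D')$ *good* if it is a frame whose relation is the restriction of $\vdash_W$.

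Suppose that $(B,\mathcal D')$ is good and that a non-empty $B'\subseteq B$ meets $\min_\rho E_d$ for all $d\in\mathcal D'$. Then $\rho$ is a model of $(B',\mathcal D')$, and by (5), $B'$ meets each $m(E_d\cap B)$. So $(B',\mathcal D')$ is good by (P3).

List $\mathcal D\setminus\mathcal D_0$ as $d_1,\dots,d_n$, with $\rho(E_{d_i})$ non-decreasing, and choose $w_i\in\min_\rho E_{d_i}$. Put
$$W_i=W_0\cup\{w_1,\dots,w_i\},\qquad\mathcal D_i=\mathcal D_0\cup\{d_1,\dots,d_i\}.$$
By the previous paragraph, $(W_n,\mathcal D_n)$ is good.

Suppose $(W_i,\mathcal D_i)$ is good, with $i\ge1$. No world of $W_0$ violates $d_i$. Nor does any $w_j$ with $j\le i$, since $\rho(w_j)\le\rho(E_{d_i})$. So $(W_i,\mathcal D_{i-1})$ is good by (P1), and then $(W_{i-1},\mathcal D_{i-1})$ is good by (P3) as above. ∎

## Appendix B. The Classification

**Proof of Proposition 2.** We assign values one world at a time. A default is *open* once some world of $E_d$ has a value, and its value is that of the first such world. An unassigned world is *ready* if all the defaults it violates are open, and (3) then gives it a tentative value. A ready world exists as long as some world is unassigned: take one that is least in a model of the frame.

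At each step, give a ready world of least tentative value that value. Worlds already ready keep their tentative values. A newly ready world violates a default that has just been opened, so its tentative value exceeds the value just assigned. Values are therefore assigned in non-decreasing order. Hence the value of each default is $v(E_d)$, and (3) holds.

Suppose $v,v'$ are different solutions. Choose $w$ where they differ, with $a=\min(v(w),v'(w))$ least, say $a=v(w)$. The two agree wherever either is below $a$. Every $d\in\mathrm{viol}(w)$ has $v(E_d)<a$, so $v'(E_d)=v(E_d)$. Then (3) gives $v'(w)=v(w)$, a contradiction. ∎

**Proof of Theorem 1.**

*Scales give regular operators.* If $\Gamma$ is enlarged, the solution of (3) pulls back to a solution on the finer types. So $\mathrm{Cl}_s$ does not depend on $\Gamma$. Since $v$ is a model, $\mathrm{Cl}_s$ is a rational closure operator. The changes in (P1) and (P2) leave the frame unchanged, except for deleting an unviolated default. In (P3), the new frame is the restriction to $B$, which meets every $\min_vE_d$. So the restriction of $v$ still solves (3).

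*The operator determines the scale.* View a forest as a frame whose worlds are its nodes, with a default $(\{\mu,\nu\},\{\mu\})$ for each child $\mu$ of a node $\nu$. Assigning each node the value of its subtree solves (3). So the operator, applied to forests of two trees, determines the preorder on trees.

*Regular rational operators come from scales.* Let $\mathrm{Cl}$ be such an operator. Here $\rho_W$ determines $\vdash_W$, and Lemma 2 says that a part is ordered as it is in the whole frame.

**Step 1: comparing worlds of different frames.** Let $W\oplus W'$ be the disjoint union of the worlds and of the defaults of two frames. Put $(W,w)\preceq(W',w')$ if $\rho_{W\oplus W'}(w)\le\rho_{W\oplus W'}(w')$.

Any non-empty selection of summands is a part of a sum. So sums of three frames show that $\preceq$ is transitive, and it is clearly total. Let $V$ be the resulting linear order of equivalence classes, and let $\mathrm{val}_W(w)$ be the class of $(W,w)$.

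The two copies of a world tie in $W\oplus W$, by Lemma 1 applied to the swap. Hence $\mathrm{val}_W$ orders $W$ as $\rho_W$ does. If $W_0$ is a part of $W$, then $W_0\oplus W$ is a part of $W\oplus W$. Therefore
$$\mathrm{val}_{W_0}(w)=\mathrm{val}_W(w)\quad\text{for every part }W_0\text{ of }W\text{ and }w\in W_0.\tag{6}$$

**Step 2: defining $s$.** Given $(W_1,w_1),\dots,(W_n,w_n)$ with $n\ge0$, form their sum and add a world $x$ and the defaults $(\{w_i,x\},\{w_i\})$. Call this frame $J$, and put
$$s\,\{\!\{\mathrm{val}_{W_1}(w_1),\dots,\mathrm{val}_{W_n}(w_n)\}\!\}=\mathrm{val}_J(x).$$

To see that this is well defined, let $(W_i',w_i')$ have the same values and give the frame $J'$. Form the sum of all $W_i$ and $W_i'$, and add $x$ and the defaults $(\{w_i,w_i',x\},\{w_i,w_i'\})$. Each summand is a part of this frame. By (6), $w_i$ and $w_i'$ tie, so both are minimal in $\{w_i,w_i',x\}$. Hence $J$ and $J'$ are both parts, and (6) gives $\mathrm{val}_J(x)=\mathrm{val}_{J'}(x)$.

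Since $x$ violates every new default, $s(M)>a$ for all $a\in M$.

**Step 3: $\mathrm{val}_W$ solves (3).** Fix $u\in W$. For every default $d$, choose a world $w_d\in E_d$ of least value. For each $d\in\mathrm{viol}(u)$, take a copy $W^d$ of the frame $W$, and let $w^d$ be its copy of $w_d$.

Let $\Omega$ be the sum of $W$ and these copies, with each $w^d$ added to both sides of the original default $d$. Using $\mathrm{val}_W$ on every summand gives a model, so $\Omega$ is a frame. Each $W^d$ is a part of it, whence $\mathrm{val}_\Omega(w^d)=\mathrm{val}_W(w_d)$.

We claim that $\mathrm{val}_\Omega$ and $\mathrm{val}_W$ agree on $W$. If not, choose $x\in W$ where they differ, with $a=\min(\mathrm{val}_W(x),\mathrm{val}_\Omega(x))$ least. Let $L$ be the set of worlds of $W$ where either value is below $a$. The two values agree on $L$, and both are at least $a$ on $W\setminus L$.

Let $e$ be violated by a world of $L\cup\{x\}$. In one of the two frames that world has value at most $a$, so $E_e$ there contains a world of value below $a$. This world is in $L$ or is $w^e$. In both cases $\mathrm{val}_W(w_e)<a$. Thus $w_e\in L$, and $w_e$ is minimal in $E_e$ in both frames.

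It follows that $L\cup\{x\}$, with the defaults its worlds violate, is a part of both $W$ and $\Omega$, and the same frame in both. By (6), $\mathrm{val}_W(x)=\mathrm{val}_\Omega(x)$. This contradiction proves the claim.

By the claim, each $w^d$ is minimal in $E_d$ in $\Omega$. So the copies $W^d$, together with $u$ and the defaults in $\mathrm{viol}(u)$, form a part of $\Omega$. This part is the frame $J$ of Step 2 for the pairs $(W^d,w^d)$. Therefore
$$\mathrm{val}_W(u)=\mathrm{val}_\Omega(u)=s\,\{\!\{\mathrm{val}_W(E_d)\mid d\in\mathrm{viol}(u)\}\!\}.$$
Induction along the order of each frame now shows that $s$ generates $V$. So $s$ is a scale, and $\mathrm{Cl}=\mathrm{Cl}_s$ by Proposition 2. ∎

**Proof of Proposition 3.** In a forest viewed as a frame, $z$ is the height. So if $\mathrm{Cl}_s$ extends RC, forests of two trees show that $s$ is stratified. Conversely, if $s$ is stratified, the heights of the values $v(w)$ solve (1), and so equal $z$ by Proposition 2. Hence $\min_vX\subseteq\min_zX$ for all $X$. ∎

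## Appendix C. Syntax Independence

**Proof of Theorem 2.** We show that $\rho_W=z$ in every frame. By (5), this gives $\mathrm{Cl}\subseteq\mathrm{RC}$, with equality if $\mathrm{Cl}$ is rational.

Assume inductively that, in every frame, the layers below $k$ of $\rho_W$ and $z$ coincide. Fix a frame $W$ in which $R=\{w\mid z(w)\ge k\}$ is non-empty, and put $Z=\{w\mid z(w)=k\}$. Layer $k$ of $\rho_W$ is $m(R)$. As $\rho_W$ is a model, the worlds of this layer violate only defaults of rank below $k$. So $m(R)\subseteq Z$, and by (4) it suffices to show that $m(Z)=Z$.

By the induction hypothesis, the worlds of rank at most $k$ and the defaults of rank below $k$ form a part of $W$, on which $z$ is unchanged. By Lemma 2 we may assume that $W$ is this part. By (1), it has a default of each rank $i<k$.

Form $W^+$ by adding worlds $c_0,\dots,c_{k-1}$. Put $c_i$ into $E_d\cap F_d$ for every $d$ of rank $i$, and into $E_d\setminus F_d$ for every $d$ of rank $i-1$. Put it into neither side of any other default. Extending $z$ by $z(c_i)=i$ solves (1) in $W^+$.

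By the induction hypothesis for $W^+$, both $W$ and
$$W^-=\{c_0,\dots,c_{k-1}\}\cup Z,$$
each with all the defaults, are parts of $W^+$. So $m(Z)$ is the same in $W$ and in $W^-$.

The models of $W^-$ are exactly the rankings that place $c_0<\dots<c_{k-1}$ below all of $Z$. Such a ranking is a model, because a violator of a default of rank $i$ lies above $c_i$. Conversely, let $S_i=\{c_i,\dots,c_{k-1}\}\cup Z$ for $i<k$. Each world of $S_i$ other than $c_i$ violates a default of rank at least $i$, whose left-hand side lies within $S_i$. So in every model, $c_i$ is the only minimal world of $S_i$.

Thus $W^-$ has the same models as the frame on the same worlds with the defaults $(S_i,\{c_i\})$, for $i<k$. By Proposition 1 and syntax independence, $m(Z)$ is the same in these two frames. Every permutation of $Z$ is an automorphism of the second. By Lemma 1, the non-empty set $m(Z)$ is invariant under all of them, so it equals $Z$. ∎

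**Proof of Proposition 4.** *Without (P2).* Fix a concept name $A$, and break the ties of $z$ in favour of worlds in $A$. This operator is rational and syntax independent, and it derives $\top\leadsto A$ from the empty ontology. It satisfies (P3), because the hypothesis of (P3) leaves $z$ unchanged.

*Without (P3).* A *derivation* is a sequence of worlds such that, whenever a member violates $d$, an earlier member lies in $E_d$. Let $\ell(w)$ be the least length of a derivation ending in $w$. Order worlds lexicographically by $(z(w),\ell(w))$.

Derivations project and lift along refinements of types. So this defines a rational extension of RC that is independent of $\Gamma$ and satisfies (P2).

The repetition-free derivations are exactly the initial segments of the linear orderings of $W$ that are models: to extend one, append the remaining worlds in order of rank. So $\ell$ depends only on the set of models, and the operator is syntax independent.

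Finally, consider a forest with one root having one leaf and another having two. Both roots have rank 1, but $\ell$ equals 2 and 3. So the extension is proper. ∎

**Proof of Proposition 5.** Under $\mathrm{lex}_1$, the value of $w$ records which ranks occur in $\mathrm{viol}(w)$. Rank equivalent ontologies $\mathcal K,\mathcal K'$ have the same worlds and the same $z$. By symmetry, it suffices to show that a world $w$ violating a default $E'\leadsto F'$ of rank $i$ in $\mathcal K'$ also violates a default of rank $i$ in $\mathcal K$.

Start with $G=E'$. While $\mathcal T\models G\sqsubseteq E_d$ for an unused default $d$ of rank $i$ in $\mathcal K$, conjoin $F_d$ to $G$. Every world of $E'$ that violates no default of rank $i$ in $\mathcal K$ lies in the final $G$. In particular, $z(G)=i$.

Models of an $\mathcal{EL}_\bot$ TBox are closed under direct products, and membership in $\mathcal{EL}_\bot$ concepts is evaluated componentwise. So some world $g$ belongs to exactly those $\mathcal{EL}_\bot$ concepts of $\Gamma$ that subsume $G$ under $\mathcal T$.

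By construction, $g$ violates no default of rank $i$ in $\mathcal K$. It lies in no $E_d$ of higher rank, since $G\subseteq E_d$ would give $z(E_d)\le i$. Hence $g\in\min_zE'\subseteq F'$, and so $\mathcal T\models G\sqsubseteq F'$. Thus $w\notin G$, as required.

To decide $C\leadsto D$, go through the ranks from the highest down. Keep the defaults of a rank if some world of $C$ violates neither them nor those already kept. The set $\min_vC$ consists of the worlds of $C$ that violate no kept default. Each of these tests, and the final test for $D$, is an instance of (2). Example 3 shows that the extension is proper. ∎

## Appendix D. The Dichotomy

**Proof of Theorem 3(1).** Let $a_1,\dots,a_q$ be the values of height below $k$. On multisets over them, $s$ is a monotone map from $\mathbb N^q$ to a finite set. By Dickson's lemma, each of the finitely many upward closed sets $\{M\mid s(M)\ge b\}$ has finitely many minimal elements. Let $c\ge1$ bound their coordinates. Truncating multiplicities at $c$ does not change $s$, so this portion of $s$ is a fixed finite table.

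Compute all ranks as in [7]. Let $G$ have rank $j\le k$, and suppose that $v(E_d)$ is known for all defaults of rank below $j$. Divide these defaults into at most $q$ classes by that value.

A *waiver* is a set $X$ of these defaults that contains, from each class, either all members or fewer than $c$. There are polynomially many waivers. The *cost* of $X$ is $s\{\!\{v(E_d)\mid d\in X\}\!\}$. We say that $X$ *admits* $w$ if $\mathrm{viol}(w)\subseteq X$. By monotonicity, $v(w)$ is then at most the cost of $X$.

A world $w\in\min_vG$ has rank $j$, by Proposition 3, so it violates only defaults of rank below $j$. Add to $\mathrm{viol}(w)$ every class from which it has at least $c$ members. The result is a waiver of cost $v(w)$ that admits $w$.

Hence $v(G)$ is the least cost of a waiver admitting a world of $G$. Moreover, $\min_vG$ consists of the worlds of $G$ admitted by waivers of that cost. So test (2) computes $v(G)$ and decides whether $\min_vG\subseteq D$. Apply this to the left-hand sides of rank below $k$, in order of rank, and then to $C$. ∎

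**Proof of Theorem 3(2).**

**Step 1: an unbounded count.** Let $h\le k$ be the least height with infinitely many values. Then $h\ge1$, and there are finitely many values of smaller height. Choose an infinite sequence of multisets over them with pairwise different $s$-values. Pass to a subsequence in which each multiplicity is constant or strictly increasing.

Let $M$ be the multiset given by the constant multiplicities, and let $N\ne\emptyset$ be the set of the other values. Put $\gamma(t)=s(M+tN)$, which is non-decreasing in $t$. If $\gamma$ were constant from $t_0$ on, every late member of the subsequence would lie between $M+t_0N$ and some $M+tN$, and so have value $\gamma(t_0)$. Hence $\gamma(t)<\gamma(t+1)$ for infinitely many $t$. In particular, $M+N$ contains a value of height $h-1$.

**Step 2: the ontology.** Let $\Phi$ be a monotone circuit without constants, and let $\mathrm{wt}(\Phi)$ be the least number of true inputs that satisfies it. Deciding $\mathrm{wt}(\Phi)\le p$, with parameter $p$, is W[P]-complete [1]. Let $t>p\ge0$.

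Fix a tree for each value of height below $h$. A *group* consists of one tree for each member of $N$. Form a forest from:

- one *fixed* tree for each member of $M$;
- one group for each input of $\Phi$;
- $t-p$ *padding* groups;
- $t$ *reference* groups.

Each node $\nu$ has concept names $A_\nu,B_\nu$ and the default $A_\nu\leadsto B_\nu$. Write $A_\nu^\uparrow$ for the $A$-name of its parent, or for the name $C$ if $\nu$ is a root. The TBox contains
$$A_\nu^\uparrow\sqsubseteq A_\nu\ \text{ for each node }\nu,\qquad A_\nu\sqcap B_\mu\sqsubseteq A_\nu^\uparrow\ \text{ for each child }\mu\text{ of }\nu.$$
There is also a name $D$, and a name $O_g$ ("$g$ is off") for each gate or input $g$. Each root $\nu$ contributes one more axiom:

| Root $\nu$ belongs to | Axiom |
|---|---|
| a fixed tree | $C\sqcap B_\nu\sqsubseteq\bot$ |
| the group of input $x$ | $C\sqcap B_\nu\sqsubseteq O_x$ |
| a padding group | $C\sqcap B_\nu\sqsubseteq D$ |
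| a reference group | $C\sqcap D\sqcap B_\nu\sqsubseteq\bot$ |

For a gate $g=g_1\wedge g_2$, add $O_{g_1}\sqsubseteq O_g$ and $O_{g_2}\sqsubseteq O_g$. For $g=g_1\vee g_2$, add $O_{g_1}\sqcap O_{g_2}\sqsubseteq O_g$. Finally, add $O_{\mathrm{out}}\sqsubseteq D$ for the output gate. Worlds are the truth assignments to all these names that satisfy the TBox.

**Step 3: $v(A_\nu)$ is the value of the subtree at $\nu$.** Let $w_\nu$ make true exactly the names $A_\mu,B_\mu$ of the nodes in that subtree, except the $B$-names of the children of $\nu$. This is a world, and it violates exactly the defaults of those children. Ranking each $w_\nu$ by the height of $\nu$, with all other worlds on top, gives a model. So the ontology is coherent.

Consider any world in $A_\nu$.

- If it is in $C$, it violates the root defaults of all fixed trees and of a padding or reference group. One of these roots has height $h-1$.
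- Otherwise, let $\nu'$ be the highest node on the path from $\nu$ to its root whose $A$-name is true. Since $A_{\nu'}^\uparrow$ is false, the world violates the defaults of all children of $\nu'$.

By induction on $j$, it follows that $z(A_\nu)\ge j$ whenever $\nu$ has height at least $j$. Consequently $z(C)\ge h$.

Now use induction on the height of $\nu$. By (3), $v(w_\nu)$ is the value of the subtree at $\nu$. A world of $A_\nu$ that is in $C$, or has $\nu'\ne\nu$, has rank greater than the height of $\nu$, and so a greater value by Proposition 3. Any other world of $A_\nu$ violates all the defaults that $w_\nu$ does, so by monotonicity its value is at least $v(w_\nu)$.

**Step 4: the query $C\leadsto D$.** Every world of $C\sqcap D$ violates the root defaults of the fixed trees and reference groups. Making all other names true gives a world that violates nothing else. So $v(C\sqcap D)=\gamma(t)$, and $C$ has rank $h\le k$.

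In a world of $C\sqcap\neg D$, the inputs $x$ with $O_x$ false form a satisfying assignment of $\Phi$. The world violates the root defaults of their groups, of the padding groups and of the fixed trees. Conversely, each satisfying assignment gives a world of $C\sqcap\neg D$ with exactly these violations: make $O_g$ true iff $g$ evaluates to false, and make all $A$-names and the remaining $B$-names true. Thus $v(C\sqcap\neg D)=\gamma(t-p+\mathrm{wt}(\Phi))$, and
$$C\leadsto D\in\mathrm{Cl}_s(\mathcal K)\quad\text{iff}\quad\gamma(t)<\gamma(t-p+\mathrm{wt}(\Phi)).\tag{7}$$

**Step 5: the algorithm.** Suppose $\mathrm{Sub}_k(s)$ is decidable in polynomial time. For the circuit consisting of a single input and parameter 0, (7) tests whether $\gamma(t)<\gamma(t+1)$. Given $p$, run this test for $t=p+1,p+2,\dots$ until it succeeds. By Step 1 it does, in time depending only on $p$.

For this $t$ and any $\Phi$, (7) holds iff $\mathrm{wt}(\Phi)>p$. The ontology has size polynomial in $|\Phi|+t$. So the W[P]-complete problem is fixed-parameter tractable, and FPT = W[P]. ∎
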